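\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm,dsfont}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=26mm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem*{conR}{Condition (R)}
\newtheorem*{conM}{Condition (M)}
\newtheorem*{conAC}{Condition (AC)}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathds{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\oG}{\overline{G}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bX}{\bm{X}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Asymptotic behavior of spatio-temporal exceedances on general spatial domains under finite-dimensional conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
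\maketitle

\begin{abstract}
We prove a Poisson cluster limit for the times, sites and shapes of risk exceedances of a stationary series of random fields on any Polish domain with a probability measure. Regular variation, mixing and anti-clustering are assumed only at finite sets of sites, together with a bound on the averaged marginal tail that is automatic for identical margins. The paths need only be measurable, and no tightness is assumed. The limit holds at every threshold for almost everywhere continuous risk operators. Its shapes are Young measures in general. For the series with tail index $\alpha$ whose limit shapes are ordinary fields, we determine the risk operators that always give this limit: they are those which are continuous from $\bigcap_{p<\alpha}L^p_+$ to $L^0$ at every non-zero point of $L^\alpha_+$. For Borel risk functionals, convergence is equivalent to convergence of the intensity, which also corrects a theorem of Forster and Oesting for finite domains. Under Pareto scaling, an integral test decides which Orlicz norms are admissible. For pointwise exceedances with a uniform marginal tail bound, we identify an additional deterministic term in the limit.
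\end{abstract}

\section{Introduction}

The impact of a rainstorm or a heat wave depends on when it occurs, where it occurs and how large an area it covers. Such events are therefore often defined through a risk functional of an entire spatial field, for instance an areal mean \citep{FHZ12,DR15,OH22}. Limit theorems for the resulting exceedances justify models for events more severe than those observed.

For stationary sequences of random vectors, the theory is well developed. Exceedance times have compound Poisson limits under mixing conditions \citep{HHL88}. Under regular variation, the clusters were described by \citet{DH95} and, through the tail process, by \citet{BS09}. Convergence jointly in time and at all levels is due to \citet{BT16} and \citet{BPS18}. \citet{BP21} treat fields on $\ZZ^d$ that are stationary and weakly dependent in every direction. Recently, \citet{FO26} considered a series $\bX_t=(X_t(s))_{s\in\cS}$ on a finite set $\cS$, site-dependent risk functionals $r^{(s)}$, and the point processes
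\begin{equation}\label{eq:FO}
 \sum_{s\in\cS}\sum_{t=1}^n\delta_{(t/n,\,s,\,\bX_t/a_n)}\one\{r^{(s)}(\bX_t)>a_nu\},\qquad n\ge1.
\end{equation}
Their Theorem~1 states a Poisson cluster limit for large $u$ under regular variation, mixing and anti-clustering.

For infinite $\cS$, the usual starting point is regular variation in a function space \citep{DM08,MS10,OH22}. This is more than a condition on finitely many sites, since it includes tightness of the extreme shapes; see \citet{CHS24} and \citet{BMM25} for characterizations. A direct transfer of the finite-dimensional proofs would also require mixing and anti-clustering of the entire field.

We show that none of these functional assumptions is needed for a large class of risk functionals, and we determine that class. We impose the conditions of \citet{FO26} separately on each finite set of sites, and add a bound on the spatially averaged marginal tail. Under these assumptions, our results are as follows.
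\begin{itemize}
\item The cluster limit holds on any Polish domain and for every $u>0$, provided that the risk operator is continuous almost everywhere with respect to the tail measure (Theorem~\ref{thm:main}).
\item For Borel risk functionals, the limit holds if and only if the intensities converge (Theorem~\ref{thm:borel}). This is relevant even for finite $\cS$, where the theorem of \citet{FO26} fails for some of the discontinuous functionals that it admits (Remark~\ref{rem:tie}).
\item A risk operator gives the limit for all series with tail index $\alpha$ and ordinary limit shapes exactly when it is continuous on $\bigcap_{p<\alpha}L^p_+$ at the non-zero points of $L^\alpha_+$ (Theorem~\ref{thm:sharp}). Under Pareto scaling, we find the exact boundary among Orlicz norms (Theorem~\ref{thm:orlicz}).
\item For pointwise exceedances and a uniform marginal tail bound, events of vanishing spatial extent add a deterministic term to the limit (Theorem~\ref{thm:drift}).
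\end{itemize}

Several of the ideas that we use are known. For probability laws of measurable processes, the passage from finite-dimensional convergence to integral functionals is studied by \citet{CK86} and \citet{Ts07}. Here the approximating measures have unbounded mass, the finite-dimensional limits need not come from a measurable process, and the temporal dependence conditions have to be transferred as well. We handle this by sampling sites at random and by using Young measures \citep{Va90}. The blocking argument at finitely many sites follows \citet{DH95} and \citet{BS09}. The construction of clusters from a tail measure follows \citet{PS18}.

Section~\ref{sec:prelim} introduces the state spaces and the tail measure. The limit theorems are stated in Section~\ref{sec:main}, and all proofs are given in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

Let $\cS$ be a Polish space with a Borel probability measure $\lambda$. Let $X_t(s)\in[0,\infty)$ be jointly measurable in the site $s$ and the outcome, and assume that the finite-dimensional distributions are invariant under shifts of $t\in\ZZ$. We fix $\alpha>0$ and a sequence $0<p_1<p_2<\dots$ tending to $\alpha$.

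Let $\oG$ be the set of probability measures on $\cS\times[0,\infty]$ with first marginal $\lambda$, equipped with the weak topology. Its elements are called Young measures. We write
$$\ip{\phi}{\bx}=\int\phi(s,y)\,\bx(\dd s,\dd y),\qquad \|\bx\|_p=\ip{y^p}{\bx}^{1/p},\qquad \bx(\dd s,\dd y)=\lambda(\dd s)\,\bx^s(\dd y).$$
For $c>0$, the measure $c\bx$ is the image of $\bx$ under $(s,y)\mapsto(s,cy)$. An \emph{ordinary field}, that is, a Borel function $x:\cS\to[0,\infty]$ up to null sets, is identified with $\lambda(\dd s)\delta_{x(s)}(\dd y)$. The ordinary fields form a subset $\overline E\subset\oG$.

We use three standard facts \citep{Va90}. First, $\oG$ is compact and metrizable. Second, its topology is generated by the continuous maps $\bx\mapsto\ip{h(s)\psi(y)}{\bx}$, where $h$ is bounded and Borel and $\psi$ is continuous on $[0,\infty]$. Third, on $\overline E$ this topology is that of convergence in $\lambda$-measure. By Fubini's theorem, the joint law of the $\oG$-valued variables $\bX_t$ and of their values at given sites is determined by the finite-dimensional distributions. It is therefore shift-invariant too.

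The functionals $\|\cdot\|_p$ are lower semicontinuous on $\oG$ and non-decreasing in $p$. Put
$$G=\{\bx\in\oG:\ \|\bx\|_p<\infty\text{ for all }p<\alpha\},\qquad E=G\cap\overline E=\bigcap_{p<\alpha}L^p_+(\lambda).$$
We give $G$ the Polish topology generated by the weak topology and the maps $\|\cdot\|_{p_k}$. By uniform integrability, $\bx_k\to\bx$ in $G$ if and only if $\bx_k\to\bx$ weakly and $\sup_k\|\bx_k\|_p<\infty$ for every $p<\alpha$. On $E$, this is convergence in every $L^p$ with $p<\alpha$.

\begin{conR}
There is a positive continuous function $V$, regularly varying with index $-\alpha$, with the following properties as $y\to\infty$.
\begin{itemize}
\item[(i)] For every finite $D\subset\cS$ and $m\ge0$, the measures $\PP\big((X_t(s)/y)_{0\le t\le m,\,s\in D}\in\cdot\,\big)/V(y)$ converge vaguely on $[0,\infty]^{\{0,\dots,m\}\times D}\setminus\{\bm0\}$ to a Radon measure, which may be zero.
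\item[(ii)] $\int\PP(X_0(s)>y)\,\lambda(\dd s)=O(V(y))$.
\end{itemize}
\end{conR}

Part (ii) follows from (i) if $\cS$ is finite or if all sites have the same marginal law. It implies that $\bX_t\in E$ almost surely. We fix $a_n\to\infty$ with $nV(a_n)\to1$. The limit measures in (i) are homogeneous, so that the limits
$$c(s)=\lim_{y\to\infty}\frac{\PP(X_0(s)>y)}{V(y)},\qquad \gamma(s,s')=\lim_{y\to\infty}\frac{\PP(|X_0(s)-X_0(s')|>y)}{V(y)}$$
exist and are finite.

\begin{prop}\label{prop:tail}
Assume Condition (R).
\begin{itemize}
\item[(a)] As $y\to\infty$, the measures $\PP((\bX_t/y)_{t\in\ZZ}\in\cdot\,)/V(y)$ converge vaguely on $\oG^{\ZZ}\setminus\{\bm0\}$ to a Radon measure $\mu$. This measure is shift-invariant, homogeneous of order $-\alpha$, and determined by the limits in (R)(i).
\item[(b)] Let $\nu$ be the image of $\mu$ under $(\bx_t)_{t\in\ZZ}\mapsto\bx_0$, restricted to $\oG_0=\oG\setminus\{\bm0\}$. Then $\nu(\|\bx\|_\alpha>1)<\infty$ and $\nu(\|\bx\|_\alpha=\infty)=0$. In particular, $\nu$ is concentrated on $G$.
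\item[(c)] If $\gamma(s,s')\to0$ as $s'\to s$ for $\lambda$-almost every $s$, then $\nu$ is concentrated on $E$.
\end{itemize}
\end{prop}

The condition in (c) holds for every discrete $\cS$. In general, the larger space $G$ is needed. For example, let $X_t(s)=R_t\{2+\sin(R_ts)\}$ on $[0,1]$ with independent $\alpha$-Pareto variables $R_t$. Condition (R) holds by the Riemann--Lebesgue lemma. At each site, the limit shape is a rescaled law of $2+\sin U$, with $U$ uniform on $[0,2\pi]$. This series is covered by Theorem~\ref{thm:main} below, although it is not regularly varying in any $L^p$.

\section{Point process convergence}\label{sec:main}

Throughout, $H$ denotes either $G$ or $E$. \emph{The choice $H=E$ is allowed only if $\nu$ is concentrated on $E$.} A \emph{risk operator} is a Borel map $r:H\to\oG$ with $r(\bm0)=\bm0$ and $r(c\bx)=c\,r(\bx)$ for all $c>0$. Its exceedances over $u>0$ are recorded by the measure
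$$e_u(\bx,\dd s)=r(\bx)\big(\dd s\times(u,\infty]\big)$$
on $\cS$. If $r(\bx)$ is an ordinary field $s\mapsto r^{(s)}(\bx)$, then $e_u(\bx,\dd s)=\one\{r^{(s)}(\bx)>u\}\lambda(\dd s)$. We study the random measures
\begin{equation}\label{eq:Nn}
N_n(u)=\sum_{t=1}^n\int_\cS\delta_{(t/n,\,s,\,\bX_t/a_n)}\;e_u(\bX_t/a_n,\dd s),\qquad n\ge1.
\end{equation}
For finite $\cS$ and uniform $\lambda$, this is \eqref{eq:FO} divided by $|\cS|$. Continuous risk operators include the following.
\begin{itemize}
\item The identity on $G$, which corresponds to $r^{(s)}(\bx)=x(s)$.
\item Local power means $r^{(s)}(\bx)=\big(\int k(s,s')y^q\,\bx(\dd s',\dd y)\big)^{1/q}$ on $G$, where $q<\alpha$ and $k\ge0$ is bounded and Borel.
\item For $\alpha>1$ and Lebesgue measure on a unit cube, the supremum of the averages of $\bx\in E$ over all balls centered at $s$. Its continuity follows from the Hardy--Littlewood maximal inequality.
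\end{itemize}

A \emph{test function} is a bounded continuous function $g\ge0$ on $[0,1]\times\cS\times G$ that vanishes on $\{\|\bx\|_p\le\varepsilon\}$ for some $p<\alpha$ and $\varepsilon>0$. It need not depend on all three arguments. We write $N_n\Rightarrow N$ if $\EE e^{-N_n(g)}\to\EE e^{-N(g)}$ for all test functions $g$. This is convergence in distribution in the vague topology on $[0,1]\times\cS\times(G\setminus\{\bm0\})$, where the bounded sets are those separated from $\bx=\bm0$ \citep[Theorem~4.11]{Ka17}.

For finite $D\subset\cS$, write $\bX_t^D=(X_t(s))_{s\in D}$ and $\|\bX_t^D\|=\max_{s\in D}X_t(s)$. We say that Conditions (M) and (AC) hold if, for each finite $D$, there are integers $r_n\to\infty$ with $r_n/n\to0$ for which both of the following statements are true.

\begin{conM}
For every continuous $f\ge0$ with compact support in $[0,1]\times([0,\infty]^D\setminus\{\bm0\})$,
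$$\EE\exp\Big\{-\sum_{t=1}^nf(t/n,\bX^D_t/a_n)\Big\}-\prod_{i=1}^{\lfloor n/r_n\rfloor}\EE\exp\Big\{-\sum_{t=(i-1)r_n+1}^{ir_n}f(t/n,\bX^D_t/a_n)\Big\}\longrightarrow0.$$
\end{conM}

\begin{conAC}
For every $\varepsilon>0$,
$$\lim_{m\to\infty}\limsup_{n\to\infty}\,n\,\PP\Big(\|\bX_0^D\|>\varepsilon a_n,\ \max_{m\le t\le r_n}\|\bX_t^D\|>\varepsilon a_n\Big)=0.$$
\end{conAC}

\begin{rem}
The block lengths may depend on $D$, and no uniformity in $D$ is required. Neither stationarity nor weak dependence is assumed in space. For finite $\cS$, the assumptions of \citet{FO26} imply (R), (M) and (AC) with $V(y)\sim\PP(\|\bX_0^{\cS}\|>y)$.
\end{rem}

Let $A$ be the set of non-zero sequences $(\bx_j)_{j\in\ZZ}$ for which $\|\bx_j\|_\alpha$ is finite, tends to zero as $|j|\to\infty$, and attains its maximum for the first time at $j=0$. Let $\sum_i\delta_{(U_i,(\bm Z_{ij})_{j\in\ZZ})}$ be a Poisson process on $[0,1]\times A$ with intensity $\mathrm{Leb}\otimes\mu|_A$. If $\vartheta=\mu(A\cap\{\|\bx_0\|_\alpha>1\})$ is positive, homogeneity allows us to take
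$$\bm Z_{ij}=(\vartheta/\Gamma_i)^{1/\alpha}\bm Q_{ij}.$$
Here the $\Gamma_i$ are the arrival times of a unit rate Poisson process. Independently of these and of each other, the $U_i$ are uniform and the sequences $(\bm Q_{ij})_j$ have the law of $(\bx_j/\|\bx_0\|_\alpha)_j$ under $\vartheta^{-1}\mu$ on $A\cap\{\|\bx_0\|_\alpha>1\}$.

\begin{thm}\label{thm:main}
Assume (R), (M) and (AC), and let $r:H\to\oG$ be a risk operator that is continuous at $\nu$-almost every point. Then, for every $u>0$,
\begin{equation}\label{eq:limit}
N_n(u)\Rightarrow N(u):=\sum_i\sum_{j\in\ZZ}\int_\cS\delta_{(U_i,\,s,\,\bm Z_{ij})}\;e_u(\bm Z_{ij},\dd s).
\end{equation}
For a test function $g$, put $f(\tau,\bx)=\int g(\tau,s,\bx)\,e_u(\bx,\dd s)$. Then $\EE e^{-N(u)(g)}=e^{-\Lambda(f)}$, where
\begin{equation}\label{eq:Lambda}
\Lambda(f)=\int_0^1\!\!\int\big(1-e^{-f(\tau,\bx_0)}\big)\exp\Big\{-\sum_{j\ge1}f(\tau,\bx_j)\Big\}\,\dd\mu\,\dd\tau.
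\end{equation}
\end{thm}

In the setting of \citet{FO26}, the restriction of $\mu$ to $\{\max_sx_0(s)>1\}$ is the law of the tail process, so that \eqref{eq:Lambda} gives the Laplace functional in their Lemma~2. For finite $\cS$, the removal of their lower bound on $u$ could also be obtained from \citet{BT16} by a mapping argument. The new content of Theorem~\ref{thm:main} concerns infinite domains.

The random measure $N(u)$ is defined whether or not $r$ is continuous. The next theorem shows that only the law of a single field $\bX_0$ decides whether it is the limit.

\begin{thm}\label{thm:borel}
Assume (R), (M) and (AC). Let $r:H\to\overline E$ be any risk operator with ordinary values, and let $u>0$. Then $N_n(u)\Rightarrow N(u)$ if and only if
\begin{equation}\label{eq:mean}
n\,\EE\int g(s,\bX_0/a_n)\one\{r^{(s)}(\bX_0)>a_nu\}\,\lambda(\dd s)\longrightarrow\iint g(s,\bx)\one\{r^{(s)}(\bx)>u\}\,\lambda(\dd s)\,\nu(\dd\bx)
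\end{equation}
for all test functions $g(s,\bx)$. If $r^{(s)}(\bx)$ is jointly Borel and lower semicontinuous in $\bx$, it suffices that \eqref{eq:mean} holds for $g\equiv1$ with a finite limit.
\end{thm}

The last statement applies, for instance, to local essential suprema and to local power means of order $q\ge\alpha$.

\begin{rem}\label{rem:tie}
\citet{FO26} assume only that the homogeneous functionals $r^{(s)}$ are continuous at the origin. This is not sufficient. Take $\cS=\{1,2\}$, independent Pareto variables $R_t$, the series $\bX_t=(R_t+1,R_t)$, and their example
$$r^{(s)}(\bx)=x(s)\one\{x(s)\ge x(s')\text{ for all }s'\}.$$
All their assumptions hold for $u\ge1$. The process $N_n(u)$ never charges site~$2$. The stated limit does so with positive probability, because its shapes are multiples of $(1,1)$. By Theorem~\ref{thm:borel}, condition \eqref{eq:mean} is exactly what has to be added.
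\end{rem}

We now determine the risk operators for which no such condition has to be checked.

\begin{thm}\label{thm:sharp}
Fix $(\cS,\lambda)$ and $\alpha$. For a risk operator $r:E\to\oG$, the following are equivalent.
\begin{itemize}
\item[(i)] The operator $r$ is continuous at every $\bx\in E$ with $0<\|\bx\|_\alpha<\infty$.
\item[(ii)] We have $N_n(u)\Rightarrow N(u)$ for all $u>0$ and for every series that satisfies (R) with index $\alpha$, (M) and (AC), and whose measure $\nu$ is concentrated on $E$.
\end{itemize}
If (i) fails, there is such a series, independent over time, for which $N_n(u)$ has no limit in distribution for any $u>0$.
\end{thm}

In (ii), the slowly varying part of $V$ is arbitrary. If it is constant, as after a transformation to Pareto or Fr\'echet margins, one can get closer to the exponent $\alpha$. For an increasing bijection $\Phi$ of $[0,\infty)$, put
$$\|\bx\|_\Phi=\inf\{c>0:\ \ip{\Phi(y/c)}{\bx}\le1\}\in[0,\infty].$$
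We call $r$ \emph{$\Phi$-continuous at $\bx$} if $r(\bx_k)\to r(\bx)$ whenever $\bx_k\to\bx$ in $H$ and $\ip{\Phi(cy)}{\bx_k}\to\ip{\Phi(cy)}{\bx}<\infty$ for all $c>0$.

\begin{thm}\label{thm:orlicz}
Consider series satisfying (R) with $V(y)=y^{-\alpha}$, (M) and (AC).
\begin{itemize}
\item[(a)] If $\int_1^\infty\Phi(y)y^{-\alpha-1}\dd y<\infty$, then \eqref{eq:limit} holds for all $u>0$ and every risk operator that is $\Phi$-continuous $\nu$-almost everywhere. In particular, it holds for $r^{(s)}=\|\cdot\|_\Phi$.
\item[(b)] If the integral diverges, there is such a series on the circle, independent over time and with identical margins, for which \eqref{eq:limit} with $r^{(s)}=\|\cdot\|_\Phi$ fails for every $u>0$.
\end{itemize}
\end{thm}

Thus a function $\Phi(y)\sim y^\alpha(\log y)^{-b}$ is always admissible exactly when $b>1$. The $L^\alpha$ norm is not, and for $\alpha=1$ this norm is the spatial mean.

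Test functions ignore fields whose rescaled shape tends to zero. On an infinite domain there may be many such fields, each exceeding the threshold on a very small set. For pointwise risk, we can identify their total contribution.

\begin{thm}\label{thm:drift}
Assume (R), (M), (AC) and $\sup_{s}\PP(X_0(s)>y)=O(V(y))$. Let $r$ be the identity on $G$. Then
$$\beta(\dd s)=c(s)\lambda(\dd s)-\int\bx\big(\dd s\times(1,\infty]\big)\,\nu(\dd\bx)$$
is a non-negative finite measure. For every $u>0$, the random measure $N_n(u)$ converges in distribution to
$$N(u)+u^{-\alpha}\,\mathrm{Leb}\otimes\beta\otimes\delta_{\bm0}$$
in the weak topology of finite measures on $[0,1]\times\cS\times G$.
\end{thm}

Both terms can be present. On the circle of length one, let $X_t(s)=R_t\vee(2\,\mathrm{dist}(s,W_t))^{-1/\alpha}$ for $s\ne W_t$, where the $R_t$ are $\alpha$-Pareto, the $W_t$ are uniform, and all are independent. With $V(y)=y^{-\alpha}$, we have $c\equiv2$. The second field in the maximum has a finite non-random $L^p$ norm for $p<\alpha$, so only $R_t$ contributes to $\nu$. Hence $\beta=\lambda$.

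\section{Proofs of the theoretical results}\label{sec:proofs}

Let $\nu_n$ be the restriction of $n\PP(\bX_0/a_n\in\cdot\,)$ to $\oG_0$, and put
$$\bar\nu_n=\frac1n\sum_{t=1}^n\delta_{t/n}\otimes\nu_n,\qquad\bar\nu=\mathrm{Leb}\otimes\nu.$$
The letter $C$ denotes a finite constant that does not depend on $n$. The test functions
$$\chi_k(\bx)=(k\|\bx\|_{p_k}-1)_+\wedge1$$
increase to $\one\{\bx\ne\bm0\}$. Every test function $g$ satisfies $g=g\chi_k$ for large $k$.

By (R)(i), the Borel sets
$$\cS_K=\{s:\ \PP(X_0(s)>y)\le KV(y)\text{ for all }y\ge K\},\qquad K\in\NN,$$
increase to $\cS$. Let $\mathcal D$ be the class of functions $\phi(s,y)=h(s)\psi(y)$, where $h:\cS\to[0,1]$ is Borel and vanishes outside some $\cS_K$, and $\psi:[0,\infty]\to[0,1]$ is continuous and vanishes near zero. The maps $\ip{\phi}{\cdot}$ with $\phi\in\mathcal D$ are continuous on $\oG$ and vanish at $\bm0$. They determine $\bx$ on $\cS\times(0,\infty]$. Since the first marginal is fixed, they separate the points of $\oG$.

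\begin{proof}[Proof of Proposition~\ref{prop:tail}]
(a) Denote the measures in the statement by $\mu^y$. For $\phi_i=h_i\psi_i\in\mathcal D$ and $t_i\in\ZZ$, Fubini's theorem gives
$$\int\prod_{i=1}^d\ip{\phi_i}{\bx_{t_i}}\,\dd\mu^y=\int_{\cS^d}\prod_{i=1}^dh_i(s_i)\;\frac{\EE\prod_{i=1}^d\psi_i(X_{t_i}(s_i)/y)}{V(y)}\,\lambda^d(\dd\bm s).$$
The integrand converges pointwise by (R)(i). For large $y$, it is at most $KV(\delta y)/V(y)$, where $K$ and $\delta>0$ depend only on $\phi_1$. Hence the integrals converge. By the Stone--Weierstrass theorem, $w\,\dd\mu^y$ therefore converges weakly on the compact space $\oG^\ZZ$ whenever $w$ is a finite sum of functions $\ip{\phi}{\bx_t}$ with $\phi\in\mathcal D$.

If $F$ is continuous with compact support in $\oG^\ZZ\setminus\{\bm0\}$, then some such $w$ is positive on that support. Thus $\mu^y(F)=\int(F/w)\,w\,\dd\mu^y$ converges. The Riesz representation theorem yields $\mu$, and the construction shows that it is determined by the limits in (R)(i). It inherits shift-invariance from $\mu^y$. Homogeneity follows from $\mu^y(F(c\,\cdot))=\mu^{y/c}(F)\,V(y/c)/V(y)$.

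(b) By (R)(ii) and Karamata's theorem,
\begin{equation}\label{eq:karamata}
\sup_n\int\ip{y^p\one\{y>\delta\}}{\bx}\,\nu_n(\dd\bx)<\infty\qquad\text{for }0<p<\alpha,\ \delta>0.
\end{equation}
The integrand is lower semicontinuous, so the same bound holds for $\nu$. Since $\|\bx\|_p^p\le\delta^p+\ip{y^p\one\{y>\delta\}}{\bx}$, the measure $\nu$ is concentrated on $G$ and $\nu(\|\bx\|_{p_1}>1)<\infty$. By homogeneity,
\begin{equation}\label{eq:polar}
\nu=\int\!\!\int_0^\infty\delta_{z\bm\theta}\,\alpha z^{-\alpha-1}\dd z\,\sigma(\dd\bm\theta)
\end{equation}
for a finite measure $\sigma$ on $\{\|\bm\theta\|_{p_1}=1\}$. Both assertions now follow from
$$\nu(\|\bx\|_\alpha>1)=\int\|\bm\theta\|_\alpha^\alpha\,\sigma(\dd\bm\theta)=\int\ip{\one\{y>1\}}{\bx}\,\nu(\dd\bx)<\infty.$$

(c) Let $\mathcal P_k$ consist of the non-null cells of the partition generated by the first $k$ sets of a countable base of $\cS$. Put $\lambda_k=\sum_{B\in\mathcal P_k}\lambda|_B\otimes\lambda|_B/\lambda(B)$ and $\psi(y)=1-e^{-y}$. The function
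$$v_k(\bx)=\ip{\psi^2}{\bx}-\sum_{B\in\mathcal P_k}\ip{\one_B\psi}{\bx}^2/\lambda(B)$$
is continuous. By Jensen's inequality, $v_k(\bx)\ge v(\bx):=\int\mathrm{Var}_{\bx^s}(\psi)\,\lambda(\dd s)$, and $v$ vanishes only on $\overline E$. For ordinary fields, $2v_k(\bx)=\int|\psi(x(s))-\psi(x(s'))|^2\,\dd\lambda_k$.

Fix $\phi\in\mathcal D$ and put $C=\sup_n\nu_n(\ip{\phi}{\cdot})$. We split according to whether $|X_0(s)-X_0(s')|>\varepsilon a_n$ and use bounded convergence to obtain
$$\nu(\ip{\phi}{\cdot}\,v)\le\lim_n\nu_n(\ip{\phi}{\cdot}\,v_k)\le C\varepsilon^2+\int\min\{C,\varepsilon^{-\alpha}\gamma\}\,\dd\lambda_k.$$
The cell containing $s$ eventually lies in any given neighborhood of $s$. Hence the last integral tends to zero as $k\to\infty$. As $\varepsilon$ and $\phi$ are arbitrary, $v=0$ holds $\nu$-almost everywhere.
\end{proof}

In what follows, $f$ and $f'$ are non-negative Borel functions of $(\tau,\bx)$ that vanish at $\bx=\bm0$. They are extended by zero to $[0,1]\times\oG$ if necessary. Put
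$$T_n(f)=\sum_{t=1}^nf(t/n,\bX_t/a_n),\qquad T(f)=\sum_i\sum_{j\in\ZZ}f(U_i,\bm Z_{ij}),$$
so that $\EE T_n(f)=\bar\nu_n(f)$. We repeatedly use the telescoping identity
\begin{equation}\label{eq:tele}
1-e^{-\sum_jz_j}=\sum_i(1-e^{-z_i})\,e^{-\sum_{j>i}z_j},
\end{equation}
valid for summable $z_j\ge0$. The first lemma identifies the law of $T(f)$.

\begin{lem}\label{lem:cluster}
Assume (R) and (AC). Then the shifts of $A$ partition $\oG^\ZZ\setminus\{\bm0\}$ up to a $\mu$-null set. If $\bar\nu(f)<\infty$, then $\EE T(f)=\bar\nu(f)$, $\EE e^{-T(f)}=e^{-\Lambda(f)}$, and
\begin{equation}\label{eq:cesaro}
\Lambda(f)=\lim_{m\to\infty}\frac1m\int_0^1\!\!\int\Big(1-e^{-\sum_{j=1}^mf(\tau,\bx_j)}\Big)\dd\mu\,\dd\tau.
\end{equation}
\end{lem}

\begin{proof}
Let $\phi_K(s,y)=\one_{\cS_K}(s)\,\{(Ky-1)_+\wedge1\}$, which belongs to $\mathcal D$. We bound a maximum of integrals by the integral of the maximum. Proposition~\ref{prop:tail}(a) and the reverse Fatou lemma then give, for $l\ge m$,
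$$\int\ip{\phi_K}{\bx_0}\max_{m\le j\le l}\ip{\phi_K}{\bx_j}\,\dd\mu\le\int_{\cS_K^2}\varepsilon_m(s,s')\,\lambda(\dd s)\lambda(\dd s'),$$
where
$$\varepsilon_m(s,s')=\sup_{l\ge m}\limsup_nn\PP\Big(X_0(s)>\frac{a_n}K,\ \max_{m\le j\le l}X_j(s')>\frac{a_n}K\Big)\le K^{1+\alpha}.$$
By (AC) for $D=\{s,s'\}$, we have $\varepsilon_m\to0$ pointwise. Letting $l\to\infty$ and then $m\to\infty$ shows that $\ip{\phi_K}{\bx_j}\to0$ as $j\to+\infty$, almost everywhere on $\{\ip{\phi_K}{\bx_0}>0\}$.

Put $\kappa(\bx)=\ip{y\wedge1}{\bx}$. Since $\kappa(\bx)\le\ip{\phi_K}{\bx}+2/K+\lambda(\cS_K^c)$, we get $\kappa(\bx_j)\to0$ as $j\to+\infty$, almost everywhere on $\{\bx_0\ne\bm0\}$. By shift-invariance, this holds $\mu$-almost everywhere.

Let $W_k=\{\kappa(\bx_0)>1/k\ge\sup_{j\ge1}\kappa(\bx_j)\}$. For fixed $k$, the shifts of $W_k$ are disjoint. Hence, for every $\delta>0$,
$$\int_{W_k}\sum_{j\in\ZZ}\one\{\|\bx_j\|_\alpha>\delta\}\,\dd\mu\le\nu(\|\bx\|_\alpha>\delta)<\infty.$$
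Almost every sequence lies in a shift of some $W_k$. Therefore $\|\bx_j\|_\alpha\to0$ as $|j|\to\infty$ almost everywhere, which proves the first claim.

Shift-invariance now gives $\int_0^1\int_A\sum_jf(\tau,\bx_j)\,\dd\mu\,\dd\tau=\bar\nu(f)$. Together with \eqref{eq:tele}, it also gives
$$\int_0^1\!\!\int_A\Big(1-e^{-\sum_{j\in\ZZ}f(\tau,\bx_j)}\Big)\dd\mu\,\dd\tau=\Lambda(f).$$
These are the mean and the Laplace exponent of the Poisson sum $T(f)$. Finally, by \eqref{eq:tele}, the $m$th term in \eqref{eq:cesaro} is the average over $l=0,\dots,m-1$ of the integral \eqref{eq:Lambda} with its sum restricted to $1\le j\le l$. These integrals decrease to $\Lambda(f)$.
\end{proof}

The next lemma is the classical blocking argument, in the form that we need.

\begin{lem}\label{lem:finite}
Assume (R), (M) and (AC). Let $D$ and $f$ be as in Condition (M), and put
$$\Lambda_{m,n}(f)=\frac nm\int_0^1\EE\Big[1-e^{-\sum_{j=1}^mf(\tau,\bX^D_j/a_n)}\Big]\dd\tau.$$
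Then $b=\lim_m\lim_n\Lambda_{m,n}(f)$ exists, and $\EE\exp\{-\sum_{t=1}^nf(t/n,\bX_t^D/a_n)\}\to e^{-b}$.
\end{lem}

\begin{proof}
Choose $\varepsilon>0$ such that $f$ vanishes on vectors of norm at most $\varepsilon$, and write $f_t=f(t/n,\bX_t^D/a_n)$. For each block $B$ in Condition (M),
$$q_B:=\EE\big[1-e^{-\sum_{t\in B}f_t}\big]\le r_n\PP(\|\bX_0^D\|>\varepsilon a_n)\le Cr_n/n.$$
Thus $\prod_B(1-q_B)=\exp(-\sum_Bq_B)+o(1)$. Put
$$b_{m,n}=n\int_0^1\EE\Big[\big(1-e^{-f(\tau,\bX^D_0/a_n)}\big)e^{-\sum_{j=1}^mf(\tau,\bX^D_j/a_n)}\Big]\dd\tau.$$
By (R)(i) and bounded convergence, $b_{m,n}$ has a limit $b_m$ as $n\to\infty$. The numbers $b_m$ decrease to some $b\ge0$.

Expand each $q_B$ by \eqref{eq:tele}. The last $m$ indices of all blocks, and the indices outside the blocks, account for $O(m/r_n+r_n/n)$ in total. For every other index $i$, we restrict the sum over $j>i$ to $i<j\le i+m$. We then replace the time arguments by $\tau\in((i-1)/n,i/n]$ and average over $\tau$. By uniform continuity of $f$, this last step has total error $o(1)$. Stationarity now gives
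$$\limsup_n\Big|\sum_Bq_B-b_{m,n}\Big|\le\limsup_nn\PP\Big(\|\bX_0^D\|>\varepsilon a_n,\ \max_{m<t\le r_n}\|\bX_t^D\|>\varepsilon a_n\Big).$$
Hence $\sum_Bq_B\to b$ by (AC), and (M) gives the stated convergence. Finally, \eqref{eq:tele} shows that $\Lambda_{m,n}(f)=m^{-1}\sum_{l=0}^{m-1}b_{l,n}$, which identifies $b$.
\end{proof}

To pass to the whole domain, define
$$\rho(f,f')=\limsup_n\bar\nu_n(|f-f'|)+\bar\nu(|f-f'|).$$
Let $\mathcal C_0$ be the class of non-negative continuous functions with compact support in $[0,1]\times\oG_0$, and let $\mathcal C$ be its closure with respect to $\rho$. The following lemma is the central step.

\begin{lem}\label{lem:key}
Assume (R), (M) and (AC), and let $f\in\mathcal C$. Then $T_n(f)\to T(f)$ in distribution and $\EE T_n(f)\to\EE T(f)<\infty$. In particular, if $f$ is also bounded, the variables $T_n(f)$ are uniformly integrable.
\end{lem}

\begin{proof}
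Since $\mathcal C$ is a cone, it suffices to prove convergence of $\EE T_n(f)$ and of $\EE e^{-T_n(f)}$. Both statements are preserved under $\rho$-limits, because
$$\EE|T_n(f)-T_n(f')|\le\bar\nu_n(|f-f'|),\qquad\EE|T(f)-T(f')|\le\bar\nu(|f-f'|).$$
We may therefore take $f\in\mathcal C_0$. The means then converge by Proposition~\ref{prop:tail}(a).

We first reduce to functions of finitely many integrals. Let $\eta>0$. By the Stone--Weierstrass theorem, there are $\bm\phi=(\phi_1,\dots,\phi_l)\in\mathcal D^l$ and a polynomial $P$ such that $|P(\tau,\ip{\bm\phi}{\bx})-f(\tau,\bx)|\le\eta$ everywhere. The function $F=(P-2\eta)_+$ is Lipschitz on $[0,1]\times[0,1]^l$. Since $P(\tau,0)\le\eta$, there is $\delta>0$ such that $F(\tau,v)=0$ for $|v|\le\delta$. Moreover,
$$0\le f(\tau,\bx)-F(\tau,\ip{\bm\phi}{\bx})\le3\eta\,\one\{f(\tau,\bx)>0\}.$$
Thus it suffices to consider $f(\tau,\bx)=F(\tau,\ip{\bm\phi}{\bx})$.

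Next we replace the integrals by averages over sampled sites. For $\bm s=(s_1,\dots,s_d)\in\cS^d$ and a Borel function $x$ on $\cS$, put
$$v=\ip{\bm\phi}{\bx},\qquad\hat v=\frac1d\sum_{i=1}^d\bm\phi(s_i,x(s_i)),\qquad f_{\bm s}(\tau,x)=F(\tau,\hat v).$$
Both $F(\tau,v)$ and $F(\tau,\hat v)$ vanish if $|v|+|\hat v-v|\le\delta$. With $L$ the Lipschitz constant of $F$, this gives
$$\sup_\tau|F(\tau,\hat v)-F(\tau,v)|\le L\delta^{-1}\,|\hat v-v|\,\big(|v|+|\hat v-v|\big).$$
Let $w(\bx)=\sum_{i=1}^l\ip{\phi_i}{\bx}$. Then $|v|\le w(\bx)\le l$. Since $\phi_i^2\le\phi_i$, we also have $\int|\hat v-v|^2\,\dd\lambda^d\le w(\bx)/d$. By the Cauchy--Schwarz inequality,
$$\int\sup_\tau|f_{\bm s}(\tau,x)-f(\tau,\bx)|\,\lambda^d(\dd\bm s)\le L\delta^{-1}(\sqrt l+1)\,d^{-1/2}\,w(\bx).$$
The factor $w(\bx)$ is essential: the total mass of $\nu_n$ may be as large as $n$, but $\sup_n\nu_n(w)<\infty$. Hence
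\begin{equation}\label{eq:sampling}
\sup_n\int\Delta_n\,\dd\lambda^d\le Cd^{-1/2},\qquad\text{where }\Delta_n(\bm s)=n\,\EE\sup_\tau|f_{\bm s}(\tau,\bX_0/a_n)-f(\tau,\bX_0/a_n)|,
\end{equation}
and $C$ does not depend on $d$.

For fixed $\bm s$, Lemma~\ref{lem:finite} applies to $f_{\bm s}$ with $D=\{s_1,\dots,s_d\}$. It yields $\EE e^{-T_n(f_{\bm s})}\to e^{-b(\bm s)}$, where $b(\bm s)=\lim_m\lim_n\Lambda_{m,n}(f_{\bm s})$. Define $\Lambda_{m,n}(f)$ by the same formula with $\bX_j$ in place of $\bX_j^D$. Proposition~\ref{prop:tail}(a) and \eqref{eq:cesaro} give $\Lambda(f)=\lim_m\lim_n\Lambda_{m,n}(f)$. For every $m$, we have $|\Lambda_{m,n}(f_{\bm s})-\Lambda_{m,n}(f)|\le\Delta_n(\bm s)$, and so $|b(\bm s)-\Lambda(f)|\le\liminf_k\Delta_k(\bm s)$. Consequently,
$$\big|\EE e^{-T_n(f)}-e^{-\Lambda(f)}\big|\le\Delta_n(\bm s)+\big|\EE e^{-T_n(f_{\bm s})}-e^{-b(\bm s)}\big|+\liminf_k\Delta_k(\bm s).$$
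We integrate over $\bm s$. By \eqref{eq:sampling}, bounded convergence and Fatou's lemma, the upper limit of the left-hand side is at most $2Cd^{-1/2}$. Letting $d\to\infty$ completes the proof.
\end{proof}

The last lemma shows that $\mathcal C$ is large enough.

\begin{lem}\label{lem:approx}
Assume (R). Let $f$ be bounded and vanish on $\{\|\bx\|_p\le\varepsilon\}$ for some $p<\alpha$ and $\varepsilon>0$. Suppose that for each $\eta>0$ there is a Borel set $H_\eta\subset G$ such that
\begin{itemize}
\item[(i)] $\nu(H_\eta^c)\le\eta$ and $\sup_n\nu_n(H_\eta^c)\le\eta$;
\item[(ii)] the restriction of $f$ to $[0,1]\times H_\eta$ is continuous at $\bar\nu$-almost every point of that set.
\end{itemize}
Then $f\in\mathcal C$. In particular, all test functions of $(\tau,\bx)$ belong to $\mathcal C$.
\end{lem}

\begin{proof}
We may assume that $f\le1$ and $\bm0\in H_\eta$. By \eqref{eq:karamata} and Markov's inequality, there are constants $C_k$ such that the complement of
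$$\mathcal K=\{\bx:\ \|\bx\|_{p_k}\le C_k\text{ for all }k\}$$
has mass at most $\eta$ under $\nu$ and under every $\nu_n$. The set $\mathcal K$ is compact in $\oG$, and the topologies of $G$ and $\oG$ agree on it. Hence $\mathcal K\cap\{\|\bx\|_p\ge\varepsilon\}$ is compact in $\oG_0$. Choose a continuous $\varphi:\oG_0\to[0,1]$ with compact support that equals one on this set.

Let $B=[0,1]\times(H_\eta\cap\mathcal K)$, and let $\mathrm{dist}$ metrize $[0,1]\times\oG$. For $z=(\tau,\bx)$, put
\begin{align*}
f_k^-(z)&=\varphi(\bx)\Big(1\wedge\inf_{z'\in B}\{f(z')+k\,\mathrm{dist}(z,z')\}\Big),\\
f_k^+(z)&=\varphi(\bx)\Big(0\vee\sup_{z'\in B}\{f(z')-k\,\mathrm{dist}(z,z')\}\Big).
\end{align*}
These functions belong to $\mathcal C_0$. On $B$, they satisfy $f_k^-\le f\le f_k^+$ and converge to $f$ almost everywhere. By dominated convergence, $\bar\nu(|f_k^+-f_k^-|)\le3\eta$ for large $k$. Since $|f-f_k^-|\le|f_k^+-f_k^-|+\one_{B^c}$, vague convergence gives $\rho(f,f_k^-)\le10\eta$.
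\end{proof}

We can now prove the five theorems.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $f$ as in the statement, $N_n(u)(g)=T_n(f)$ and $N(u)(g)=T(f)$. Suppose that $r$ is continuous at $\bx$ and that $r(\bx)(\cS\times\{u\})=0$. If $(\tau_k,\bx_k)\to(\tau,\bx)$ in $[0,1]\times H$, then $\delta_{(\tau_k,\bx_k)}\otimes r(\bx_k)$ converges weakly to $\delta_{(\tau,\bx)}\otimes r(\bx)$. The function $g\,\one\{y>u\}$ is continuous almost everywhere for this limit, so that $f(\tau_k,\bx_k)\to f(\tau,\bx)$.

For each $\bm\theta\in H$, the mass $r(z\bm\theta)(\cS\times\{u\})=r(\bm\theta)(\cS\times\{u/z\})$ is positive for at most countably many $z$. By \eqref{eq:polar}, it follows that $r(\bx)(\cS\times\{u\})=0$ for $\nu$-almost every $\bx$. Lemma~\ref{lem:approx} with $H_\eta=H$ gives $f\in\mathcal C$. The theorem follows from Lemmas~\ref{lem:cluster} and~\ref{lem:key}.
\end{proof}

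\begin{proof}[Proof of Theorem~\ref{thm:borel}]
Let $g$ be a test function, and choose $\chi=\chi_k$ with $g=g\chi$. For any risk operator,
\begin{equation}\label{eq:ui}
N_n(u)(g)\le\|g\|_\infty T_n(\chi),
\end{equation}
and the right-hand side is uniformly integrable by Lemmas~\ref{lem:key} and~\ref{lem:approx}. Hence $N_n(u)\Rightarrow N(u)$ implies convergence of the means, and so \eqref{eq:mean}.

Conversely, assume \eqref{eq:mean}. Let $I(s,\bx)\in\{0,1\}$ be a jointly Borel version of $\one\{r^{(s)}(\bx)>u\}$. Such a version is obtained by differentiating $e_u(\bx,\cdot)$ with respect to $\lambda$ along the partitions $\mathcal P_k$. The measure $\chi\,\dd(\lambda\otimes\nu)$ is finite. Given $\eta>0$, we can therefore choose a continuous $J:\cS\times G\to[0,1]$ with $\int\chi|J-I|\,\dd(\lambda\otimes\nu)\le\eta$.

Because $I$ is an indicator, $|J-I|=J+I-2JI$. The integrals of $\chi J$ with respect to $\lambda\otimes\nu_n$ converge, since $\int\chi J\,\dd\lambda$ is a test function of $\bx$. Those of $\chi I$ and $\chi JI$ converge by \eqref{eq:mean}. Hence
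$$\int\chi|J-I|\,\dd(\lambda\otimes\nu_n)\longrightarrow\int\chi|J-I|\,\dd(\lambda\otimes\nu)\le\eta.$$
Thus $f=\int gI\,\dd\lambda$ has $\rho$-distance at most $2\eta\|g\|_\infty$ from the test function $\int gJ\,\dd\lambda$. It follows that $f\in\mathcal C$, and Lemma~\ref{lem:key} applies.

For the last statement, note that $\chi_k\,\dd\nu_n\to\chi_k\,\dd\nu$ weakly for each $k$, and that these measures are concentrated on $H$. Therefore $\liminf_n\nu_n(F)\ge\nu(F)$ for every lower semicontinuous $F\ge0$ on $H$. Take $g\le1$. By Fatou's lemma, the functions $\int gI\,\dd\lambda$ and $\int(1-g)I\,\dd\lambda$ are lower semicontinuous. By assumption, the sum of their $\nu_n$-integrals converges to the finite sum of their $\nu$-integrals. Hence each of the two converges, which is \eqref{eq:mean}.
\end{proof}

For the two counterexamples, we note that an independent and identically distributed series satisfies (R)(i), (M) and (AC) as soon as (R)(i) holds for $m=0$. Indeed, exceedances at two given times have probability $O(V(y)^2)$. The expressions in (M) and (AC) are $O(r_n/n)$.

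\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Proposition~\ref{prop:tail}(b) and Theorem~\ref{thm:main} show that (i) implies (ii).

Suppose that $r$ is discontinuous at $\bx$, where $0<\|\bx\|_\alpha<\infty$. By compactness of $\oG$, there are $\bm w_k\to\bx$ in $E$ with $r(\bm w_k)\to\bm\xi\ne r(\bx)$. Put $p=p_1$. By homogeneity, we may assume that $\|\bm w_k\|_p=\|\bx\|_p=1$. After passing to a subsequence, we have $(2k+1)!\,\|\bm w_k-\bx\|_{p_k}\le2^{-k}$, and therefore
$$\bm b:=\sum_{k\ge1}(2k+1)!\,|\bm w_k-\bx|\in E.$$
We set all these functions equal to zero on a null set, so that they are finite everywhere.

We now choose a scaling function that dominates the tail of $\bm b$. For $y\ge1$, let
$$V_0(y)=\inf_j\big(1+\|\bm b\|_{p_j}^{p_j}\big)y^{-p_j},\qquad V(y)=V_0(y)/V_0(1),$$
and put $V=1$ on $[0,1]$. The function $t\mapsto\log V_0(e^t)$ is finite and concave on $[0,\infty)$. Its slopes lie in $[-\alpha,-p_1]$ and tend to $-\alpha$. Thus $V$ is a continuous survival function, regularly varying with index $-\alpha$, and $y^\alpha V(y)$ is non-decreasing. By Markov's inequality, $\lambda(b>y)\le V_0(y)$.

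Let the $R_t$ be independent with survival function $V$, and define
$$\bX_t=\begin{cases}R_t\bm w_k,&\text{if }R_t\in I_k:=\big((2k)!,(2k+1)!\big]\text{ for some }k\ge1,\\ R_t\bx,&\text{otherwise.}\end{cases}$$
Then $|X_t(s)-R_tx(s)|\le b(s)$ for all $s$. Hence (R)(i) holds with the same limits as for the series $R_t\bx$, and (M) and (AC) follow. For $y\ge1$,
$$\PP(X_0(s)>2y)\le(1\vee x(s))^\alpha V(y)+\one\{b(s)>y\},$$
which gives (R)(ii). By Proposition~\ref{prop:tail}(a), $\nu=\int_0^\infty\delta_{z\bx}\,\alpha z^{-\alpha-1}\dd z$. This measure is concentrated on $E$.

Fix $u>0$. For a bounded continuous $h\ge0$ on $\cS$ and a continuous $\omega\ge0$ with compact support in $(0,\infty)$, put
$$m(\bm\zeta)=\int_0^\infty\omega(z)\,\ip{h(s)\one\{y>u/z\}}{\bm\zeta}\,\alpha z^{-\alpha-1}\dd z,\qquad\bm\zeta\in\oG.$$
Since $\bm\xi\ne r(\bx)$, there is an $h$ for which the functions $v\mapsto\ip{h\one\{y>v\}}{\bm\zeta}$ with $\bm\zeta=\bm\xi$ and $\bm\zeta=r(\bx)$ differ at some $v>0$. By right-continuity, their difference has a constant non-zero sign on an interval. We can therefore choose $\omega$ such that $m(\bm\xi)\ne m(r(\bx))$.

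Consider the test function $g=h(s)\,\omega(\|\cdot\|_p)$, and note that $\|\bX_0\|_p=R_0$. Since $a_{n+1}/a_n\to1$, there is a subsequence with $a_{n_k}\sim(2k)!\sqrt k$. For large $k$, the inequality $\omega(R_0/a_{n_k})>0$ implies $R_0\in I_k$. Hence
$$\EE N_{n_k}(u)(g)=\int\omega(z)\,\ip{h\one\{y>u/z\}}{r(\bm w_k)}\;n_k\PP(R_0/a_{n_k}\in\dd z)\longrightarrow m(\bm\xi),$$
where we used that $\{zy=u\}$ is null for the limiting product measure. Along a subsequence with $a_{n_k'}\sim(2k+1)!\sqrt k$, the relevant values of $R_0$ lie between $I_k$ and $I_{k+1}$, and the means converge to $m(r(\bx))$. The variables $N_n(u)(g)$ are uniformly integrable by \eqref{eq:ui}. They therefore cannot converge in distribution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orlicz}]
(a) We use a construction of de la Vall\'ee-Poussin type. Choose $c_k\ge\Phi(k)$ such that $\int_1^\infty(\Phi(ky)-c_k)_+\,y^{-\alpha-1}\dd y\le2^{-k}$, and put
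$$\Psi(y)=\sum_{k\ge1}(\Phi(ky)-c_k)_+.$$
This function is non-decreasing, vanishes on $[0,1]$, and is integrable against $y^{-\alpha-1}\dd y$. Moreover, $\Psi(y)/\Phi(cy)\to\infty$ as $y\to\infty$ for every $c>0$.

By (R)(ii) with $V(y)=y^{-\alpha}$, we have $\nu_n(\ip{\one\{y>v\}}{\cdot})\le Cv^{-\alpha}$ for all $n$ and all $v\ge1$. The same bound holds for $\nu$. Hence the integrals of $\ip{\Psi}{\cdot}$ with respect to $\nu$ and all $\nu_n$ are bounded by a constant $C'$. The sets
$$H_\eta=\{\bx\in H:\ \ip{\Psi}{\bx}\le C'/\eta\}$$
thus satisfy (i) in Lemma~\ref{lem:approx}. By uniform integrability, each map $\ip{\Phi(cy)}{\cdot}$ is finite and continuous on $H_\eta$. So the restriction of $r$ to $H_\eta$ is continuous $\nu$-almost everywhere, and the proof of Theorem~\ref{thm:main} applies with these sets.

Finally, let $\bx\ne\bm0$ be such that $\ip{\Phi(y/c)}{\bx}$ is finite for all $c$. This quantity is continuous and strictly decreasing in $c$, from $\infty$ to $0$. Pointwise convergence of such monotone functions implies convergence of the points at which they cross the level one. Hence $\|\cdot\|_\Phi$ is $\Phi$-continuous at every $\bx\ne\bm0$.

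(b) Let $\lambda$ be uniform on the circle of length one. Let $c=\|\bm1\|_\Phi$, where $\bm1$ is the constant field, and put $p=p_1$. Divergence of the integral means that $\sum_j\Phi(2^j)2^{-j\alpha}=\infty$. Choose finite sets $J_k\subset\{j\in\NN:\Phi(2^j)\ge1\}$ with
$$\sigma_k:=\sum_{j\in J_k}\Phi(2^j)2^{-j\alpha}\ge2^k\big((2k+1)!\big)^\alpha.$$
Define a random field $\bm B_k$ as follows. Select $j\in J_k$ with probability $\Phi(2^j)2^{-j\alpha}/\sigma_k$. Let $\bm B_k$ equal $2^{j+1}c$ on a uniformly placed arc of length $1/\Phi(2^j)$, and zero elsewhere. Then $\bm B_k$ is bounded, and
$$\|\bm B_k\|_\Phi=2c,\qquad\PP(B_k(s)>y)\le Cy^{-\alpha}/\sigma_k\quad\text{for all }y>0,$$
with $C$ not depending on $k$. In particular, $\EE\|\bm B_k\|_p^p\to0$.

Let $R$ be $\alpha$-Pareto and independent of these fields. Put $\bX_0=R(\bm1+\bm B_k)$ if $R\in I_k$, with $I_k$ as in the previous proof, and $\bX_0=R\bm1$ otherwise. Let the $\bX_t$ be independent copies. The margins are identical, and
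$$y^\alpha\PP(X_0(s)-R>y)\le\sum_ky^\alpha\PP\big((2k+1)!\,B_k(s)>y\big)\longrightarrow0,\qquad y\to\infty,$$
because the $k$th term is at most $C2^{-k}$ and vanishes for large $y$. Hence (R), (M) and (AC) hold with $V(y)=y^{-\alpha}$, and $\nu=\int_0^\infty\delta_{z\bm1}\,\alpha z^{-\alpha-1}\dd z$.

Let $g=\omega(\|\cdot\|_p)$, where $\omega\ge0$ is continuous, non-zero and supported in the interval $O=(u/(2c),u/c)$. Then $N(u)(g)=0$ almost surely, since $\|z\bm1\|_\Phi=zc<u$ for $z\in O$. On the other hand, take $a_{n_k}\sim(2k)!\sqrt k$. For large $k$, the event $R/a_{n_k}\in O$ implies $R\in I_k$ and $\|\bX_0\|_\Phi\ge2cR>a_{n_k}u$. Therefore
$$\EE N_{n_k}(u)(g)\ge n_k\,\EE\Big[\omega\Big(\frac{R}{a_{n_k}}\|\bm1+\bm B_k\|_p\Big)\one\Big\{\frac R{a_{n_k}}\in O\Big\}\Big]\longrightarrow\int\omega(z)\,\alpha z^{-\alpha-1}\dd z>0.$$
By Theorem~\ref{thm:borel}, the convergence \eqref{eq:limit} fails.
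\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:drift}]
It suffices to prove convergence in distribution of $N_n(u)(g)$ for every continuous $g:[0,1]\times\cS\times G\to[0,1]$; see \citet[Chapter~4]{Ka17}. By Theorem~\ref{thm:main}, $N_n(u)(g\chi_k)$ converges in distribution to $N(u)(g\chi_k)$. As $k\to\infty$, the latter increases to $N(u)(g)$, which has a finite mean. With $g_0(\tau,s)=g(\tau,s,\bm0)$, it therefore remains to show that
\begin{equation}\label{eq:dust}
\lim_k\limsup_n\EE\Big|N_n(u)\big(g(1-\chi_k)\big)-u^{-\alpha}\int_0^1\!\!\int g_0\,\dd\beta\,\dd\tau\Big|=0.
\end{equation}

By assumption, $n\PP(X_0(s)>a_nu)\le C$ for all $n$ and $s$. The sets $\{\chi_k<1\}$ form a neighborhood base at $\bm0$. For each $s$, the supremum of $|g-g_0|$ over $\tau\in[0,1]$ and $\{\chi_k<1\}$ thus tends to zero. By dominated convergence, we may replace $g$ by $g_0$ in \eqref{eq:dust}. The random variable there becomes
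$$\xi_{n,k}=\int\zeta_{n,k}(s)\,\lambda(\dd s),\qquad\zeta_{n,k}(s)=\sum_{t=1}^ng_0(t/n,s)\one\{X_t(s)>a_nu\}\big(1-\chi_k(\bX_t/a_n)\big).$$
Dominated convergence gives $\EE N_n(u)(g_0)\to u^{-\alpha}\int_0^1\int g_0\,c\,\dd\lambda\,\dd\tau$. Theorem~\ref{thm:main} and \eqref{eq:ui} give $\EE N_n(u)(g_0\chi_k)\to\EE N(u)(g_0\chi_k)$. Subtracting and using the homogeneity of $\nu$, we obtain
$$\lim_k\lim_n\EE\xi_{n,k}=u^{-\alpha}\int_0^1\!\!\int g_0\,\dd\beta\,\dd\tau.$$
This also proves that $\beta\ge0$. We have to show that $\xi_{n,k}$ concentrates around its mean.

Fix sites $s$ and $s'$. Conditions (R), (M) and (AC) also hold for the measure $\lambda'=(\lambda+\delta_s+\delta_{s'})/3$, and we mark the corresponding objects with a prime. The map $\pi\bx=(\dd\lambda/\dd\lambda')\,\bx$ is continuous from $\oG'$ to $\oG$ and from $G'$ to $G$. Since $s$ is an atom of $\lambda'$, the map $\bx\mapsto\bx^s$ is weakly continuous. Put
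$$f_k^s(\tau,\bx)=g_0(\tau,s)\,\big(2\bx^s((u,\infty])-1\big)_+\,\big(1-\chi_k(\pi\bx)\big).$$
Then $\zeta_{n,k}(s)=T_n'(f_k^s)$. The function $f_k^s$ vanishes near $\bm0$, and it is continuous almost everywhere by \eqref{eq:polar}. Applying Lemmas~\ref{lem:key} and~\ref{lem:approx} to non-negative linear combinations, we find that
$$\big(\zeta_{n,k}(s),\zeta_{n,k}(s')\big)\longrightarrow\big(T'(f_k^s),T'(f_k^{s'})\big)$$
in distribution. As $k\to\infty$, the functions $f_k^s$ decrease to a function $f^s$ that vanishes unless $\pi\bx=\bm0$. The pair on the right converges almost surely to $(T'(f^s),T'(f^{s'}))$.

We claim that these two variables are independent for $\lambda^2$-almost every $(s,s')$. For $j\in\ZZ$ and $\varepsilon>0$, the set
$$\big\{\bx_0^s((u,\infty])>\tfrac12,\ \ \bx_j^{s'}((u,\infty])>\tfrac12,\ \ \ip{y\wedge u}{\pi\bx_j}<\varepsilon\big\}$$
is open. Its $\mu'$-measure is therefore at most
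$$q_{j,\varepsilon}(s,s')=\liminf_nn\PP\big(X_0(s)>a_nu,\ X_j(s')>a_nu,\ \ip{y\wedge u}{\bX_j/a_n}<\varepsilon\big),$$
where the last bracket refers to $\lambda$. On the event that this bracket is less than $\varepsilon$, we have $\lambda(X_j>a_nu)\le\varepsilon/u$. Fatou's lemma gives $\int q_{j,\varepsilon}\,\dd\lambda^2\le C\varepsilon/u$. Hence, for almost every pair, $\inf_\varepsilon q_{j,\varepsilon}(s,s')=0$ for all $j$. For such a pair, shift-invariance shows that almost surely no Poisson cluster contributes to both $T'(f^s)$ and $T'(f^{s'})$. This proves the claim.

By Fubini's theorem and bounded convergence, it follows that
\begin{equation}\label{eq:var}
\lim_k\lim_n\mathrm{Var}\Big(\int e^{-\theta\zeta_{n,k}(s)}\lambda(\dd s)\Big)=0\qquad\text{for every }\theta>0.
\end{equation}
Finally, let $h_\theta(z)=z-(1-e^{-\theta z})/\theta$. This function is increasing, and $0\le h_\theta(z)\le z\wedge\theta z^2$. We have
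$$\zeta_{n,k}(s)\le\zeta_n(s):=\sum_{t=1}^n\one\{X_t(s)>a_nu\},\qquad\EE\zeta_n(s)\le C.$$
For each $s$, the variables $\zeta_n(s)$ are uniformly integrable, again by Lemmas~\ref{lem:key} and~\ref{lem:approx} for $\lambda'$. Thus \eqref{eq:var} gives
$$\limsup_k\limsup_n\EE|\xi_{n,k}-\EE\xi_{n,k}|\le2\int\sup_n\EE\,h_\theta(\zeta_n(s))\,\lambda(\dd s).$$
The right-hand side tends to zero as $\theta\to0$, by dominated convergence. This proves \eqref{eq:dust}.
\end{proof}

\end{document}
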